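\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\def\RR{\mathbb R}
\def\Ex{\mathbf E}
\def\Pb{\mathbf P}
\def\Var{\mathop{\mathbf{Var}}}
\def\TV{\mathrm{TV}}
\def\KL{\mathcal K}
\def\1{\mathbf 1}
\def\eps{\varepsilon}
\def\hat{\widehat}

\title{Aggregation of Arbitrary Estimators and the Zeros of\\ the Characteristic Function of the Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study aggregation in regression with deterministic design when the $M$ candidates are arbitrary estimators, computed from the same $n$ observations that serve to aggregate them. The errors are iid with a known centered distribution of finite positive variance, and the regression function is unrestricted. We ask which error distributions admit an oracle inequality with leading constant one and a vanishing remainder.

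Suppose that the errors have a density that is locally bounded away from zero on an open interval and vanishes outside it. If the interval is bounded, suppose also that the mass within distance $\delta$ of one endpoint is $o(\delta^2)$. We prove that such an inequality is then possible if and only if the characteristic function of the errors has no simple real zero. The aggregate is explicit. Necessity requires no density, and it rules out uniform and Rademacher errors.

We then turn to rates. For every error distribution the remainder is at least of order $\rho=\min(1,(\log M)/\sqrt n)$. This order is attained, by a non-constructive aggregate, for Laplace, logistic, exponential and Gaussian errors, and for Student errors with $d>4$ degrees of freedom. For $2<d<4$ the optimal order is $\rho^{2-4/d}$.
\end{abstract}

\section{Introduction}

A statistician who has several estimators of a regression function would like to combine them into one that is nearly as accurate as the best. The strongest guarantees of this kind are sharp oracle inequalities. They bound the risk of the aggregate by the smallest risk among the candidates, with constant one, plus a remainder.

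Most of the theory treats the candidates as deterministic functions. For $M$ such functions and $n$ observations with Gaussian errors, the optimal remainder is of order $(\log M)/n$ \cite{Tsy03}. Dalalyan and Tsybakov \cite{DT12} obtained this remainder by exponential weighting, with no bound on the regression function and under a condition on the noise that goes beyond the Gaussian case. It is also available for all sub-Gaussian errors \cite{DRZ12}. For fixed $M$ the shape of the noise distribution hardly matters: projection on the span of the candidates gives the remainder $\sigma^2M/n$ whenever the variance $\sigma^2$ is finite.

In practice the candidates are computed from the data. Splitting the sample changes the candidates, and with a deterministic design the two parts need not carry the same information. Sharp inequalities without splitting are known for projection estimators \cite{LB06} and affine estimators \cite{DS12,Bel18,Peng26}. Under Gaussian noise, Bellec and Zhang \cite{BZ21} analyze selection among Lipschitz estimators by Stein's unbiased risk estimate. Baraud, Giraud and Huet \cite{BGH14} select among arbitrary estimators, but their leading constant exceeds one and their remainder depends on how well the candidates are approximated by linear spaces. The work closest to ours is that of Ordentlich \cite{Ord13}, who asked whether one can always denoise as well as the better of two arbitrary denoisers. He showed that unbiased estimation of the loss can fail, and that for the binary symmetric channel it can be repaired by a random perturbation of the data.

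The aim of this paper is to find the noise distributions under which \emph{arbitrary} estimators can be aggregated. Under a condition on the support, we show in Section~\ref{S2} that a vanishing remainder is possible if and only if the characteristic function $\varphi$ of the noise satisfies
\begin{equation}\label{nsz}
\varphi(\omega)=0\quad\Longrightarrow\quad\varphi'(\omega)=0,\qquad \omega\in\RR.
\end{equation}
Light tails and smoothness do not decide the question. The sum of a Gaussian and an independent uniform variable has a smooth, log-concave, sub-Gaussian density, yet under this noise two coordinatewise smooth estimators cannot be aggregated. After a second independent uniform variable is added, any finite family can be.

Sections~\ref{S3} and~\ref{S4} deal with the size of the remainder. The first gives an upper bound in terms of a Stein identity for the noise, and the second gives a lower bound by random coding. They match in both $n$ and $M$ for several classical distributions, and for Student noise they show a change of exponent at four degrees of freedom. Technical proofs are collected in the Appendix.

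\section{Sharp oracle inequality for arbitrary estimators}\label{S2}

We identify the regression function with the vector $f\in\RR^n$ of its values at the design points, and we observe
$$
Y=f+\xi .
$$
The errors $\xi_1,\dots,\xi_n$ are iid with a known law $\mu$ of mean zero and variance $\sigma^2\in(0,\infty)$. We put $\varphi(\omega)=\Ex e^{\mathrm i\omega\xi_1}$. We write $\langle u,v\rangle_n=n^{-1}\sum_iu_iv_i$ and $\|u\|_n^2=\langle u,u\rangle_n$, and $e_1,\dots,e_n$ is the canonical basis. The symbol $\Ex_i$ denotes integration with respect to $\xi_i$ alone.

An estimator is any Borel map $\hat f:\RR^n\to\RR^n$. Its risk is $R(\hat f,f)=\Ex\|\hat f(Y)-f\|_n^2\in[0,\infty]$. For $M\ge2$, let $\psi_n(M)$ be the infimum of the numbers $\psi\ge0$ with the following property: for any estimators $\hat f_1,\dots,\hat f_M$ there is an estimator $\hat f$ such that
\begin{equation}\label{oracle}
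R(\hat f,f)\le\min_{j\le M}R(\hat f_j,f)+\psi\qquad\text{for all }f\in\RR^n .
\end{equation}
The choice $\hat f(Y)=Y$ gives $\psi_n(M)\le\sigma^2$. The function $\psi_n$ is nondecreasing. Since aggregates are estimators and can be aggregated in turn, we also have
\begin{equation}\label{subadd}
\psi_n(MM')\le\psi_n(M)+\psi_n(M').
\end{equation}

\noindent\textbf{Assumption S.} The law $\mu$ has a density $q$, and there are $-\infty\le a<b\le\infty$ such that
\begin{itemize}
\item[i)] $q$ vanishes outside $(a,b)$ and is bounded away from zero on compact subsets of $(a,b)$;
\item[ii)] if both $a$ and $b$ are finite, then $\Pb(\xi_1>b-\delta)=o(\delta^2)$ or $\Pb(\xi_1<a+\delta)=o(\delta^2)$ as $\delta\downarrow0$.
\end{itemize}
In particular, every positive continuous density on $\RR$ or on an open half-line satisfies Assumption~S.

\begin{theorem}\label{T1}
{\rm(a)} If $\varphi(\omega)=0$ for some real $\omega$, then $\psi_n(M)\ge|\varphi'(\omega)|^2/2$ for all $n\ge1$ and $M\ge2$.

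{\rm(b)} If Assumption S and condition \eqref{nsz} hold, there is a sequence $\gamma_n\to0$, depending only on $\mu$, such that $\psi_n(M)\le\gamma_n\log M$ for all $M\ge2$.

Thus, under Assumption S and for any fixed $M\ge2$, we have $\psi_n(M)\to0$ if and only if $\varphi$ has no simple real zero.
\end{theorem}

The two estimators used for part (a) apply a smooth Lipschitz function to each coordinate. Under Assumption~S, therefore, the ability to aggregate such elementary rules already implies the ability to aggregate all estimators. Assumption~S cannot be dropped from part (b); see Remark~\ref{r:S}.

The proof of (b) rests on two lemmas, which are proved in the Appendix. The first turns \eqref{nsz} into an approximate Stein identity, $\Ex[\xi_1h(\xi_1)]\approx\int k(t)\Ex h(\xi_1+t)\,dt$ for bounded $h$. Exact identities of this form appear in \cite{AH06,RS11}. The lemma is an instance of the Beurling--Pollard argument in spectral synthesis \cite{Pol53}.

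\begin{lemma}\label{L:stein}
Let $\mu$ have a density $q$ and satisfy \eqref{nsz}. For every $\eps>0$ there is a real $k\in L^1(\RR)$ such that $\int|xq(x)-(k*q)(x)|\,dx\le\eps$.
\end{lemma}

This yields an almost unbiased estimate of the risk, but for an irregular estimator the estimate need not be concentrated. The second lemma provides a perturbation of the noise that is statistically almost invisible and yet makes every bounded function insensitive to most coordinates. An auxiliary perturbation of the noise is the main device of \cite{DT12}. The idea of using one to stabilize a loss estimate comes from \cite{Ord13}.

\begin{lemma}\label{L:smooth}
Under Assumption S there are positive numbers $\epsilon_n\to0$ and random vectors $\zeta\in\RR^n$, independent of $\xi$, with the following properties. First, $\|\zeta\|_n\le\epsilon_n$, and the laws of $\xi+\zeta$ and $\xi$ are at total variation distance at most $\epsilon_n$. Second, for every Borel $h:\RR^n\to[-1,1]$, the function $\bar h(x)=\Ex h(x+\zeta)$ satisfies
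$$
\frac1n\sum_{l=1}^n\Ex\big(\bar h(\xi)-\Ex_l\bar h(\xi)\big)^2\le\epsilon_n .
$$
\end{lemma}

We also use two elementary facts. Let $[v]_A$ be the projection of $v$ on $[-A,A]$, taken coordinatewise for vectors, and let $\tau(A)=\Ex(|\xi_1|-A)_+^2$. Since $([v]_A-x)^2\le(v-x)^2+(|x|-A)_+^2$ for real $v$ and $x$, every random vector $v$ satisfies
\begin{equation}\label{clip}
\Ex\|[v]_A-\xi\|_n^2\le\Ex\|v-\xi\|_n^2+\tau(A).
\end{equation}
Next, a maximal coupling and the Cauchy--Schwarz inequality give, for probability measures $P$ and $Q$,
\begin{equation}\label{tv}
|\Ex_P\Phi-\Ex_Q\Phi|\le\TV(P,Q)^{1/2}\big(\|\Phi\|_{L^2(P)}+\|\Phi\|_{L^2(Q)}\big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{T1}]
(a) The function $g(y)=\int x\cos(\omega(y-x))\,\mu(dx)$ is a sinusoid of amplitude $|\varphi'(\omega)|$. Let $g$ act coordinatewise on vectors, and consider the estimators $\hat f_{\pm1}(y)=y\mp g(y)$.

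Let $B$ be a positive multiple of $2\pi/|\omega|$ and let $J$ be a uniform random sign. Given $J$, draw the $f_i$ independently from the density $B^{-1}(1+J\cos\omega t)$ on $[0,B]$. Denote by $P$ the law of $(J,Y,\xi)$. Given $J$, the pairs $(Y_i,\xi_i)$ are iid with law
$$
B^{-1}\1_{[0,B]}(y-x)\,\big(1+J\cos(\omega(y-x))\big)\,dy\,\mu(dx).
$$
Define $Q$ in the same way, with $\1_{[0,B]}(y)$ in place of $\1_{[0,B]}(y-x)$. Then $\TV(P,Q)\le2n\sigma/B$, and $\xi$ has the same law under $P$ and $Q$.

Because $\varphi(\omega)=0$, under $Q$ the vector $Y$ is uniform on $[0,B]^n$ and independent of $J$. Moreover $\Ex_Q[\xi\,|\,Y,J]=Jg(Y)$, and hence $\Ex_Q[\xi\,|\,Y]=0$. It follows that, for every Borel map $v$,
$$
\Ex_Q\|Jg(Y)-\xi\|_n^2=\sigma^2-|\varphi'(\omega)|^2/2,\qquad \Ex_Q\|v(Y)-\xi\|_n^2\ge\sigma^2 .
$$
Let $\hat f$ satisfy \eqref{oracle} for the two estimators $\hat f_{\pm1}$. Take $A\ge|\varphi'(\omega)|$ and $v(y)=[y-\hat f(y)]_A$. Apply \eqref{tv} to $\|v(Y)-\xi\|_n^2-\|\xi\|_n^2$ and to $\|Jg(Y)-\xi\|_n^2-\|\xi\|_n^2$, whose $L^2$ norms are at most $A^2+2A\sigma$. Together with \eqref{clip}, this gives
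$$
\psi\ge\Ex_P\|\hat f(Y)-f\|_n^2-\Ex_P\|\hat f_J(Y)-f\|_n^2
\ge\frac{|\varphi'(\omega)|^2}2-\tau(A)-4(A^2+2A\sigma)\sqrt{\frac{2n\sigma}B}.
$$
Let $B\to\infty$ and then $A\to\infty$.

(b) By \eqref{subadd}, $\psi_n(M)\le\lceil\log_2M\rceil\psi_n(2)$, so it is enough to aggregate two estimators. Fix $A,\eps>0$, and take $k$ and $\zeta$ from Lemmas~\ref{L:stein} and~\ref{L:smooth}. For $j=1,2$ put
\begin{gather*}
v^j(y)=[y-\hat f_j(y)]_A,\qquad \bar v^j(y)=\Ex v^j(y+\zeta),\\
C_j(y)=\|\bar v^j(y)\|_n^2-\frac2n\sum_{i=1}^n\int k(t)\,\bar v^j_i(y+te_i)\,dt .
\end{gather*}
The aggregate is $\hat f(Y)=Y-\bar v^{\hat\jmath}(Y)$, where $\hat\jmath$ is the first minimizer of $C_j(Y)$. Below, $o(1)$ refers to $n\to\infty$ with $A$ and $\eps$ fixed, and is uniform in $f$, $\hat f_1$ and $\hat f_2$. We omit the index $j$ in the first two steps.

\emph{Step 1: smoothing does not spoil the risk.}
Let $\Phi(x)=\|v(f+x)\|_n^2-2\langle v(f+x),x\rangle_n$, so that $|\Phi(x)|\le A^2+2A\|x\|_n$. Jensen's inequality gives
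$$
\Ex\|\bar v(Y)-\xi\|_n^2\le\Ex\|v(Y+\zeta)-\xi\|_n^2\le\sigma^2+\Ex\Phi(\xi+\zeta)+2A\epsilon_n .
$$
By \eqref{tv}, $\Ex\Phi(\xi+\zeta)=\Ex\Phi(\xi)+o(1)$. Since $\sigma^2+\Ex\Phi(\xi)=\Ex\|v(Y)-\xi\|_n^2$, inequality \eqref{clip} yields
\begin{equation}\label{step1}
\Ex\|\bar v^j(Y)-\xi\|_n^2\le R(\hat f_j,f)+\tau(A)+o(1).
\end{equation}

\emph{Step 2: the criterion tracks the loss.}
We have
$$
\|\bar v(Y)-\xi\|_n^2=\|\xi\|_n^2+C(Y)-\frac2n\sum_{i=1}^nX_i,\qquad
X_i=\xi_i\bar v_i(Y)-\int k(t)\,\bar v_i(Y+te_i)\,dt .
$$
The variable $\Ex_iX_i$ is the integral of a function bounded by $A$ against $xq-k*q$. Hence $|\Ex_iX_i|\le A\eps$.

Put $Z_i=X_i-\Ex_iX_i$, so that $\|Z_i\|_{L^2}\le A':=A(\sigma+\|k\|_1)$. The operators $\Ex_i$ are commuting orthogonal projections and $\Ex_lZ_l=0$. Therefore, for $l\ne i$,
$$
\Ex[Z_iZ_l]=\Ex[(Z_i-\Ex_lZ_i)Z_l]\le A'\,\|X_i-\Ex_lX_i\|_{L^2}.
$$
Apply Lemma~\ref{L:smooth} to the functions $x\mapsto v_i(f+x)$ and $x\mapsto\int k(t)v_i(f+x+te_i)\,dt$, which are bounded by $A$ and $A\|k\|_1$. For any $N>0$ we obtain
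$$
\frac1n\sum_{l\ne i}\|X_i-\Ex_lX_i\|_{L^2}^2\le2A^2(N^2+\|k\|_1^2)\epsilon_n+8A^2\,\Ex[\xi_1^2\1(|\xi_1|>N)].
$$
With $N=\epsilon_n^{-1/4}$ the right-hand side is $o(1)$. Thus $\Ex(n^{-1}\sum_iZ_i)^2=o(1)$, and
\begin{equation}\label{step2}
\Ex\Big|\frac2n\sum_{i=1}^nX_i\Big|\le2A\eps+o(1).
\end{equation}

\emph{Step 3: conclusion.}
By the definition of $\hat\jmath$,
$$
\|\hat f(Y)-f\|_n^2\le\min_{j=1,2}\|\bar v^j(Y)-\xi\|_n^2+\sum_{j=1}^2\Big|\frac2n\sum_{i=1}^nX_i^j\Big| .
$$
Now \eqref{step1} and \eqref{step2} give $\limsup_n\psi_n(2)\le\tau(A)+4A\eps$. Let $\eps\to0$ and then $A\to\infty$.
\end{proof}

The next remarks apply the criterion to some familiar distributions.

\begin{remark}[Rademacher and uniform noise]
For all $n$, part (a) gives $\psi_n(2)\ge\sigma^2/2$ for Rademacher noise and $\psi_n(2)\ge3\sigma^2/(2\pi^2)$ for uniform noise. Up to a constant, no aggregate has a better guarantee than the raw data.
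\end{remark}

\begin{remark}[Gaussian mixtures]
If $\xi_1$ is the sum of a variable $\xi'$ and an independent nondegenerate Gaussian variable, then Assumption S holds and the simple zeros are those of the characteristic function of $\xi'$. In particular, a mixture of two Gaussian laws with equal variances and distinct means allows a vanishing remainder exactly when its two weights are different. Scale mixtures of nondegenerate centered Gaussian laws always allow it, since $\varphi>0$.
\end{remark}

\begin{remark}[Multiple zeros]
Multiple zeros are harmless. The sum of three or more iid uniform variables satisfies the conditions of part (b), although $\varphi$ has infinitely many zeros. If $\mu$ satisfies Assumption S, then so does $\mu*\mu$, and $\varphi^2$ has no simple zero. Hence arbitrary estimators based on the average of two independent replicates can then always be aggregated with a vanishing remainder.
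\end{remark}

\section{Stein identities and the rate of aggregation}\label{S3}

To obtain rates we pass to a Bayesian form of the problem. Let $(f,J)$ be a random element of $\RR^n\times\{1,\dots,M\}$, independent of $\xi$, and put
$$
\Delta(f,J)=\Ex\big\|\Ex[\xi\,|\,Y,J]-\Ex[\xi\,|\,Y]\big\|_n^2 .
$$
This is the decrease of the Bayes risk when $J$ is revealed. The following lemma is proved in the Appendix by a minimax argument. This is the only non-constructive step in the upper bounds of this section.

\begin{lemma}\label{L:dual}
We always have $\Delta(f,J)\le\psi_n(M)$. If $\mu$ has a density, then $\psi_n(M)$ is the supremum of $\Delta(f,J)$ over the pairs $(f,J)$ that take finitely many values.
\end{lemma}

\begin{theorem}\label{T2}
Let $\mu$ have a density $q$. Let $\theta\ge0$, $\nu\ge0$ and $k$ be integrable functions on $\RR$ such that $k^2=\theta\nu$ and $\theta*q\le Aq$ for some $A<\infty$. Set $u=(k*q)/q$ and $s=(\nu*q)/q$ on $\{q>0\}$. Then, for all $n\ge1$ and $M\ge2$,
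$$
\psi_n(M)\le2\Var\big(\xi_1-u(\xi_1)\big)+25A\sqrt{\Var s(\xi_1)}\;\frac{\log M}{\sqrt n}.
$$
\end{theorem}

The first term is the error in the Stein identity. For the second, we compare $\Delta(f,J)$ with the information about $J$ that is lost when a jump with intensity $\nu$ is added to one observation. This is in the spirit of the relation between information and estimation of Guo, Shamai and Verd\'u \cite{GSV05}.

\begin{proof}
We may assume $\Var s(\xi_1)<\infty$. Let $(f,J)$ take finitely many values. Denote by $p_j(y)$ the joint density of $(J,Y)$, and put $p=\sum_jp_j$ and $w_j=p_j/p$, with $w_j=1/M$ where $p=0$. Let $U=-\log w_J(Y)\ge0$. For $t\ge0$,
$$
\Pb(U>\log M+t)=\Ex\sum_jw_j(Y)\1\big(w_j(Y)<e^{-t}/M\big)\le e^{-t},
$$
so that
\begin{equation}\label{U}
\|U\|_{L^2}\le\log M+\sqrt2\le3.1\log M .
\end{equation}

The condition $\theta*q\le Aq$ forces $\theta*q$ and $|k|*q$ to vanish on $\{q=0\}$. The same need not hold for $\nu*q$ if $\nu>0$ on part of $\{\theta=0\}$. The relation $k^2=\theta\nu$ is therefore to be read, here and in the statement, as $\nu=k^2/\theta$ with $k=\nu=0$ on $\{\theta=0\}$. Then $\nu*q$ also vanishes on $\{q=0\}$.

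Fix $i$ and write $y'=y-te_i$. Then
$$
\int k(t)\,p_j(y')\,dt=p_j(y)\,\Ex[u(\xi_i)\,|\,Y=y,J=j],\qquad \int\theta(t)\,p_j(y')\,dt\le Ap_j(y).
$$
Let $d_{ij}(y)=\Ex[u(\xi_i)\,|\,Y=y,J=j]-\Ex[u(\xi_i)\,|\,Y=y]$. The first relation and its sum over $j$ give
$$
p_j(y)\,d_{ij}(y)=\int k(t)\,p(y')\,\big(w_j(y')-w_j(y)\big)\,dt .
$$
By the Cauchy--Schwarz inequality,
$$
p_j(y)^2d_{ij}(y)^2\le\int\nu(t)p(y')\Big(\sqrt{w_j(y')}-\sqrt{w_j(y)}\Big)^2dt\;\cdot\;2\int\theta(t)p(y')\big(w_j(y')+w_j(y)\big)dt .
$$
The last factor is at most $4Ap_j(y)$. We divide by $p_j(y)$, sum over $j$ and integrate over $y$. The squared Hellinger distance is at most the Kullback--Leibler divergence $\KL$, so
$$
\Ex\,d_{iJ}(Y)^2\le4A\int\nu(t)\,\Ex\,\KL\big(w(Y),w(Y+te_i)\big)\,dt .
$$
Since $w(Y)$ is the conditional law of $J$ given $Y$,
$$
\Ex\,\KL\big(w(Y),w(Y+te_i)\big)=\Ex[-\log w_J(Y+te_i)]-\Ex U .
$$
Given $(f,J)$ and the other errors, integrating the shift against $\nu$ replaces the density $q$ of $\xi_i$ by $\nu*q=sq$. Also $\int\nu=\Ex s(\xi_i)$. Hence
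$$
\sum_{i=1}^n\Ex\,d_{iJ}(Y)^2\le4A\,\Ex\Big[U\sum_{i=1}^n\big(s(\xi_i)-\Ex s(\xi_i)\big)\Big]\le4A\,\|U\|_{L^2}\sqrt{n\Var s(\xi_1)} .
$$
Finally, $\Ex[\,\cdot\,|\,Y,J]-\Ex[\,\cdot\,|\,Y]$ is an orthogonal projection that annihilates constants. Therefore
$$
\Delta(f,J)\le2\Var\big(\xi_1-u(\xi_1)\big)+\frac2n\sum_{i=1}^n\Ex\,d_{iJ}(Y)^2 .
$$
The theorem follows from \eqref{U} and Lemma~\ref{L:dual}.
\end{proof}

From now on we put
$$
\rho=\min\big(1,(\log M)/\sqrt n\big),
$$
and $c,C$ denote positive constants that depend only on $\mu$.

\begin{remark}[Stability under convolution]\label{r:conv}
Let $\xi_1=\xi_1'+\xi_1''$ have a density, with independent centered summands whose optimal remainders are $\psi_n'$ and $\psi_n''$. Then $\sqrt{\psi_n(M)}\le\sqrt{\psi_n'(M)}+\sqrt{\psi_n''(M)}$. Indeed, the conditional expectations of $\xi'$ are those of a model with noise $\xi'$ and signal $f+\xi''$, and symmetrically for $\xi''$. It remains to use Lemma~\ref{L:dual} and the triangle inequality.
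\end{remark}

\begin{remark}[Exponential and Laplace noise]\label{r:exp}
Let $q(x)=e^{-(x+1)}\1(x>-1)$. Take $k(t)=e^{-t}\1(t>0)$ and $\theta(t)=k(t)/(1+|t|)^2$. Then $A=1$, $u(x)=x+1$ and $s(x)=((x+2)^3-1)/3$, so $\psi_n(M)\le C\rho$. By Remark~\ref{r:conv} the same holds for Laplace noise.
\end{remark}

\begin{remark}[Logistic and Student noise]\label{r:stud}
We have $\psi_n(M)\le C\rho$ for logistic noise and for Student noise with $d>4$ degrees of freedom. For $2<d<4$ we have $\psi_n(M)\le C\rho^{2-4/d}$. The functions $k$ and $\theta$ are given in the Appendix.
\end{remark}

\begin{remark}[Gaussian noise]\label{r:gauss}
This is the limiting case of infinitesimal jumps, which we include for completeness. In the notation of the proof above, $\Ex[\xi\,|\,Y,J]-\Ex[\xi\,|\,Y]=-\sigma^2\nabla\log w_J(Y)$. Gaussian integration by parts gives
$$
\Delta(f,J)=-\sigma^2\,\Ex\langle\xi,\nabla\log w_J(Y)\rangle_n=\Ex\big[(\|\xi\|_n^2-\sigma^2)U\big].
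$$
By \eqref{U} and Lemma~\ref{L:dual}, $\psi_n(M)\le C\rho$.
\end{remark}

\section{Lower bounds and optimal rates}\label{S4}

We now derive a lower bound in dimension $n$ from any one-dimensional Bayesian model. Let $(V,F)$ be independent of $\xi_1$, where $V$ takes finitely many values and $F$ is real and bounded. Put $Y_1=F+\xi_1$ and
$$
g(y,v)=\Ex[F\,|\,Y_1=y,V=v]-\Ex[F\,|\,Y_1=y],\qquad
\imath(y,v)=\log\frac{\Pb(V=v\,|\,Y_1=y)}{\Pb(V=v)} .
$$
Let $G=\Ex\,g(Y_1,V)^2$ be the gain from knowing $V$, and let $D=\Var\imath(Y_1,V)$. The variance $D$ is finite because $x\log^2x$ is bounded on $[0,1]$.

\begin{theorem}\label{T3}
Assume that $g(Y_1,V)^2\le\Gamma nG$ almost surely. Then, for all $M\ge2$,
$$
\psi_n(M)\ge c_\Gamma\,G\,\min\Big(1,\frac{\log M}{1+\sqrt{nD}}\Big),
$$
where $c_\Gamma>0$ depends only on $\Gamma$.
\end{theorem}

The proof uses a random code that is slightly too large to be decoded, and lets $J$ point to a subcode that is small enough. The two estimates involved are the classical arguments for channel coding and for resolvability; see \cite{PPV10,HV93}. The abrupt change in the mean squared error of random codes is discussed in \cite{MGS10}.

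\begin{proof}
Let $I=\Ex\,\imath(Y_1,V)$, $\eps=10^{-3}/(1+\Gamma)$ and $t=\sqrt{nD/\eps}$. Put
$$
K_0=\lceil\eps e^{nI-t}\rceil,\qquad M_0=\lceil e^{2t}/\eps^2\rceil,\qquad K=K_0M_0\ge e^{nI+t}/\eps .
$$
Let the code $\mathcal C$ consist of $K$ words $V^1,\dots,V^K$ of length $n$, whose entries are independent copies of $V$. Divide the indices into $M_0$ groups of size $K_0$. Choose an index $W$ uniformly and let $J$ be its group. Draw the $f_i$ independently from the law of $F$ given $V=V_i^W$. Define
$$
g^k=\big(g(Y_i,V^k_i)\big)_{i\le n},\qquad\Lambda_k=\exp\sum_{i=1}^n\imath(Y_i,V_i^k).
$$
The vector $\Ex[f\,|\,Y,W,\mathcal C]$ differs from $g^W$ by a function of $Y$. Lemma~\ref{L:dual}, applied for each value of $\mathcal C$, therefore gives
\begin{equation}\label{code}
\psi_n(M_0)\ge\Ex\|h_1\|_n^2-\Ex\|h_0\|_n^2,\qquad h_1=\Ex[g^W|\,Y,J,\mathcal C],\quad h_0=\Ex[g^W|\,Y,\mathcal C].
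\end{equation}
Unconditionally, the pairs $(Y_i,V_i^W)$ are iid. Hence $\Ex\|g^W\|_n^2=G$ and $\Ex\|g^W\|_n^4\le(1+\Gamma)G^2$. By Chebyshev's inequality, $|\log\Lambda_W-nI|\le t$ with probability at least $1-\eps$.

\emph{The group is known.}
A word other than $V^W$ is independent of $Y$, and its likelihood ratio $\Lambda_k$ has mean one. By Markov's inequality, the probability that some other word of the group has $\Lambda_k\ge e^{nI-t}$ is at most $(K_0-1)e^{t-nI}\le\eps$. So $W$ can be guessed from $(Y,J,\mathcal C)$ with error probability at most $2\eps$. If $W'$ is a conditionally independent copy of $W$ given $(Y,J,\mathcal C)$, then $\Pb(W\ne W')\le4\eps$. Consequently,
$$
G-\Ex\|h_1\|_n^2=\tfrac12\Ex\|g^W-g^{W'}\|_n^2\le2\Ex\big[\|g^W\|_n^2\1(W\ne W')\big]\le4G\sqrt{(1+\Gamma)\eps}\le G/4 .
$$

\emph{The group is unknown.}
Let $\Ex_0$ refer to the product of the laws of $Y$ and $\mathcal C$. The joint law of $(Y,\mathcal C)$ has density $K^{-1}\sum_k\Lambda_k$ with respect to it, and $h_0=\sum_k\Lambda_kg^k/\sum_k\Lambda_k$. Thus
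$$
\Ex\|h_0\|_n=\Ex_0\Big\|\frac1K\sum_{k=1}^K\Lambda_kg^k\Big\|_n .
$$
Under $\Ex_0$ and given $Y$, the summands are iid. They are centered because $\Ex[g(Y_1,V)\,|\,Y_1]=0$. Split each summand according to whether $\Lambda_k\le e^{nI+t}$, and center the two parts given $Y$. Bounding the first part in $L^2$ and the second in $L^1$, we get
$$
\Ex\|h_0\|_n\le\sqrt{e^{nI+t}G/K}+2\Ex\big[\|g^W\|_n\1(\Lambda_W>e^{nI+t})\big]\le3\sqrt{\eps G}.
$$
H\"older's and Jensen's inequalities now give
$$
\Ex\|h_0\|_n^2\le(\Ex\|h_0\|_n)^{2/3}(\Ex\|g^W\|_n^4)^{1/3}\le\big(9\eps(1+\Gamma)\big)^{1/3}G\le G/4 .
$$

By \eqref{code}, $\psi_n(M_0)\ge G/2$. By \eqref{subadd}, $\psi_n(M_0)\le\lceil\log M_0/\log M\rceil\,\psi_n(M)$. Since $\log M_0$ is at most $1+\sqrt{nD}$ times a constant depending on $\Gamma$, the theorem follows.
\end{proof}

\begin{corollary}\label{C1}
Let $n\ge1$ and $M\ge2$.
\begin{itemize}
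\item[{\rm(a)}] For every centered noise distribution of finite positive variance, $\psi_n(M)\ge c\rho$.
\item[{\rm(b)}] Let $\xi_1$ be a finite linear combination of independent centered variables, each of which is Gaussian, exponential, Laplace, logistic, or Student with more than four degrees of freedom. Then $c\rho\le\psi_n(M)\le C\rho$.
\item[{\rm(c)}] For Student noise with $2<d<4$ degrees of freedom, $c\rho^{2-4/d}\le\psi_n(M)\le C\rho^{2-4/d}$.
\end{itemize}
\end{corollary}

\begin{proof}
The upper bounds follow from Remarks~\ref{r:conv}--\ref{r:gauss}, since multiplying the noise by $\lambda$ multiplies $\psi_n$ by $\lambda^2$.

For (a), let $F$ be uniform on $[0,B]$. Given $Y_1=y$, the law of $\xi_1$ is $\mu$ conditioned on $[y-B,y]$. If $B$ is large, this law is nondegenerate with positive probability. Hence there is a rational $r$ such that $0<\Pb(F>r\,|\,Y_1)<1$ with positive probability. For $V=\1(F>r)$ we then have $G>0$ and $|g|\le B$. Apply Theorem~\ref{T3} with $\Gamma=B^2/G$.

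For (c), let $L=2\rho^{-2/d}$ and $\alpha=L^{-d}$, and let $V$ be uniform on $\{0,1\}$. If $V=0$, put $F=0$. If $V=1$, let $F$ be uniform on $[L,2L]$ with probability $\alpha$ and zero otherwise. The two conditional densities of $Y_1$ are $q$ and $(1-\alpha+\lambda)q$, where
$$
\lambda(y)=\frac{\alpha}{L\,q(y)}\int_L^{2L}q(y-x)\,dx .
$$
Recall that $q(y)$ is of order $(1+|y|)^{-d-1}$. For $|y|\le4L$ we bound the integral by one, and for $|y|>4L$ we use $q(y-x)\le Cq(y)$. This gives $\lambda\le C$. On $[L,2L]$ the integral is at least $\int_0^1q$, so $\lambda\ge c$ there.

It follows that $\Pb(V=1\,|\,Y_1)$ is bounded away from $0$ and $1$, and that $|\imath|\le C|\lambda-\alpha|$. Since $\int\lambda q=\alpha$, we get $D\le C\alpha$, and so $nD\le C\log^2M$. For $y\in[L,2L]$, the conditional mean of $F$ is zero if $V=0$ and at least $cL$ if $V=1$. Hence $G\ge cL^2\,\Pb(L\le Y_1\le2L)\ge cL^{2-d}$. Finally $g^2\le4L^2\le CnG$, because $L^d\le Cn$. Theorem~\ref{T3} gives $\psi_n(M)\ge cL^{2-d}$, as claimed.
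\end{proof}

\begin{remark}[The role of Assumption S]\label{r:S}
Let $\xi_1=T-4/3+\eta+\eta'$, where the three variables are independent, $T$ is uniform on $\{0,1,3\}$, and $\eta,\eta'$ have the same smooth symmetric density supported in $(-1/4,1/4)$. The polynomial $1+z+z^3$ has no root on the unit circle, so $\xi_1$ has a smooth density and satisfies \eqref{nsz}.

Take $V=F$ uniform on $\{1,\dots,B\}$. Then $Y_1$ determines $F+T$, and the conditional law of $F$ is uniform on at most three points. There are exactly three except with probability $O(1/B)$. As $B\to\infty$ we thus have $D\to0$, $G\to\Var T$ and $|g|\le3$. Theorem~\ref{T3} gives $\inf_n\psi_n(2)>0$.
\end{remark}

\section{Conclusion and outlook}

For known iid noise of finite variance satisfying Assumption~S, arbitrary estimators can be aggregated with leading constant one and a vanishing remainder exactly when the characteristic function has no simple real zero. For no noise distribution can the remainder be of smaller order than $\min(1,(\log M)/\sqrt n)$. This order is optimal for the distributions of Corollary~\ref{C1}(b), while Student noise with $2<d<4$ is strictly harder.

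Three questions are left open. The first is to find the criterion outside Assumption~S. Remark~\ref{r:S} shows that there is a second obstruction, and the triangular density is a simple case that our results do not cover. The second is to find the rate for general distributions satisfying \eqref{nsz}, in particular those with multiple zeros. The third is to attain the rates of Corollary~\ref{C1} by an explicit procedure. The aggregate of Theorem~\ref{T1} only evaluates the candidates at perturbed data, but we have not shown that it is rate optimal.

\appendix
\section{Appendix: proofs of technical results}

\subsection{Proof of Lemma~\ref{L:stein}}

Let $Z=\{\varphi=0\}$. The Fourier transform of $xq(x)$ is $-\mathrm i\varphi'$. It is bounded and Lipschitz because $\sigma^2<\infty$, and it vanishes on $Z$ by \eqref{nsz}. Convolving $xq$ with a Fej\'er kernel changes it by at most $\eps/2$ in $L^1$. The result has a Fourier transform $\gamma$ that is Lipschitz, compactly supported and zero on $Z$.

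For $\delta>0$ let $\chi_\delta(\omega)=\min\{1,(\mathrm{dist}(\omega,Z)/\delta-1)_+\}$, with $\chi_\delta=1$ if $Z$ is empty. The Lipschitz function $r_\delta=\gamma(1-\chi_\delta)$ vanishes outside the set
$$
E_\delta=\{\omega\in\mathrm{supp}\,\gamma:\ 0<\mathrm{dist}(\omega,Z)\le2\delta\},
$$
and so does $r_\delta'$ almost everywhere. On $E_\delta$ we have $|\gamma|=O(\delta)$ and $|\chi_\delta'|\le1/\delta$. Hence $r_\delta$ and $r_\delta'$ are bounded uniformly in $\delta$. The sets $E_\delta$ are bounded and decrease to the empty set as $\delta\downarrow0$, so $\|r_\delta\|_2+\|r_\delta'\|_2\to0$.

By Plancherel's theorem and the inequality $\|h\|_1^2\le\pi\int(1+x^2)|h(x)|^2dx$, the function $r_\delta$ is the Fourier transform of an integrable function whose $L^1$ norm tends to zero. Choose $\delta$ so that this norm is at most $\eps/2$. Then $\gamma\chi_\delta$ is the Fourier transform of a function $h$ with $\|h-xq\|_1\le\eps$, and its support is compact and disjoint from $Z$.

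Wiener's division lemma \cite[Ch.~VIII, \S6]{Kat04} states that if $h,q\in L^1$, the transform of $h$ has compact support, and the transform of $q$ has no zero on this support, then $h=k*q$ for some $k\in L^1$. The real part of this $k$ has the required property. \qed

\subsection{Proof of Lemma~\ref{L:smooth}}

It suffices to fix $\eps>0$ and construct, for all large $n$, a vector $\zeta$ that has the stated properties with $\eps$ in place of $\epsilon_n$. After a reflection we may assume that $m_\delta:=\Pb(\xi_1>b-\delta)=o(\delta^2)$, where $m_\delta=0$ if $b=\infty$. Put
$$
\zeta=\sum_{t=1}^T\eta_te_{I_t},
$$
where the $\eta_t$ are uniform on $[0,\delta]$, the $I_t$ are uniform on $\{1,\dots,n\}$, and all are independent. The numbers $T$ and $\delta$ will not depend on $n$, so $\|\zeta\|_n\le T\delta/\sqrt n\to0$.

\emph{Total variation.}
Let $s$ be the ratio of the density of $\xi_1+\eta_1$ to $q$ on $(a,b)$. The distance between the laws of $\xi$ and $\xi+\eta_1e_{I_1}$ equals $\Ex(1-n^{-1}\sum_is(\xi_i))_+$. By the law of large numbers it converges to $1-\Ex s(\xi_1)\le m_\delta$. Convolution does not increase total variation. By the triangle inequality, the distance between the laws of $\xi$ and $\xi+\zeta$ is therefore at most $Tm_\delta+o(1)$.

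\emph{Small shifts.}
Fix $x$ and consider $H=h(x+\sum_{t=1}^{T+1}\eta_te_{I_t})$. The $T+1$ variables $\Ex[H\,|\,\eta_t,I_t]-\Ex H$ are projections of $H$ on orthogonal subspaces, and they have equal variances. Since $\Ex[H\,|\,\eta_1,I_1]=\bar h(x+\eta_1e_{I_1})$, we obtain
\begin{equation}\label{small}
\frac1n\sum_{l=1}^n\Var\bar h(x+\eta_1e_l)\le\Var\bar h(x+\eta_1e_{I_1})\le\frac1{T+1}.
\end{equation}

\emph{From small shifts to resampling.}
Choose a compact interval $K\subset(a,b)$ and a number $N$ such that $\mu(K\cap\{q\le N\})\ge1-\eps/8$. Let $\delta_0\le|K|$ be so small that $K'=K+[-\delta_0,0]$ lies in $(a,b)$, and let $\delta\le\delta_0$. For a Borel function $u:\RR\to[-1,1]$ put
$$
V(x)=\Var u(x+\eta_1)=\frac1{2\delta^2}\iint_{[x,x+\delta]^2}(u(z)-u(z'))^2\,dz\,dz' .
$$
Let $\mathcal D=\{(z,z')\in K^2:|z-z'|\le\delta/2\}$. Each pair in $\mathcal D$ belongs to $[x,x+\delta]^2$ for a set of $x\in K'$ of length at least $\delta/2$. Hence
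$$
\iint_{\mathcal D}(u(z)-u(z'))^2\,dz\,dz'\le4\delta\int_{K'}V(x)\,dx .
$$
Let $m=\lceil2|K|/\delta\rceil$. For $(z,z')\in K^2$ put $z_r=z+r(z'-z)/m$, so that
$$
(u(z)-u(z'))^2\le m\sum_{r=0}^{m-1}(u(z_r)-u(z_{r+1}))^2 .
$$
The linear map $(z,z')\mapsto(z_r,z_{r+1})$ has determinant $1/m$ and sends $K^2$ into $\mathcal D$. Thus
$$
\iint_{K^2}(u(z)-u(z'))^2\,dz\,dz'\le4m^3\delta\int_{K'}V(x)\,dx .
$$
Now write $\Var u(\xi_1)=\frac12\iint(u(z)-u(z'))^2q(z)q(z')\,dz\,dz'$. Pairs with a point outside $K\cap\{q\le N\}$ contribute at most $\eps/2$. Since $q$ is bounded below on $K'$, we get
$$
\Var u(\xi_1)\le\eps/2+C_\eps\,\delta^{-2}\,\Ex V(\xi_1),
$$
where $C_\eps$ does not depend on $u$ or $\delta$.

Apply this to $\bar h$ as a function of its $l$th argument, integrate over the other arguments and average over $l$. By \eqref{small},
$$
\frac1n\sum_{l=1}^n\Ex\big(\bar h(\xi)-\Ex_l\bar h(\xi)\big)^2\le\frac\eps2+\frac{C_\eps}{T\delta^2}.
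$$
Take $T=\lceil2C_\eps/(\eps\delta^2)\rceil$. Since $m_\delta=o(\delta^2)$, we can choose $\delta$ so small that $Tm_\delta\le\eps/2$. \qed

\subsection{Proof of Lemma~\ref{L:dual}}

For the first claim take $\hat f_j(y)=y-\Ex[\xi\,|\,Y=y,J=j]$. Every estimator $\hat f$ satisfies
$$
\Ex\|\hat f(Y)-f\|_n^2\ge\Ex\|\xi-\Ex[\xi\,|\,Y]\|_n^2=\Ex\|\hat f_J(Y)-f\|_n^2+\Delta(f,J).
$$
Averaging \eqref{oracle} over $(f,J)$ gives $\psi\ge\Delta(f,J)$.

Now let $\mu$ have a density, let $\bar\Delta$ be the supremum in the statement, and fix $\hat f_1,\dots,\hat f_M$. Let $\mathcal W$ be the set of Borel maps $w$ from $\RR^n$ to the probability simplex of $\RR^M$, identified up to Lebesgue null sets. It is convex and weak$^*$ compact in $L^\infty$. Put $\hat f_w=\sum_jw_j\hat f_j$.

The map $w\mapsto R(\hat f_w,f)$ is convex and weak$^*$ lower semicontinuous. Indeed, it is the supremum over $N$ of the same integral restricted to $\{\max_j\|\hat f_j\|_n\le N\}$, and each restricted integral is the squared $L^2$ norm of a weakly continuous affine function of $w$. By compactness, it suffices to find $w$ satisfying any finite list of constraints
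\begin{equation}\label{finite}
r_t(w):=R(\hat f_w,f^t)-R(\hat f_{j_t},f^t)-\bar\Delta\le\eps,\qquad t=1,\dots,m,
\end{equation}
where $\eps>0$ and all the risks $R(\hat f_{j_t},f^t)$ are finite.

Let $\lambda$ be a probability vector with positive entries, and let $(f,J)=(f^t,j_t)$ with probability $\lambda_t$. Take $w_j(Y)=\Pb(J=j\,|\,Y)$. Then $\hat f_w=\Ex[\hat f_J\,|\,Y]$, so $h=\hat f_J-\hat f_w$ is square integrable and $\Ex[h\,|\,Y]=0$. Since $\hat f_w-f$ differs from $\xi$ by a function of $Y$,
$$
\Ex\|\hat f_w-f\|_n^2-\Ex\|\hat f_J-f\|_n^2=-\Ex\|h\|_n^2-2\Ex\big\langle h,\Ex[\xi\,|\,Y,J]-\Ex[\xi\,|\,Y]\big\rangle_n\le\Delta(f,J).
$$
For this $w$, all the $r_t(w)$ are thus finite and $\sum_t\lambda_tr_t(w)\le0$.

Let $\mathcal R$ be the set of vectors of $\RR^m$ that dominate $(r_t(w))_{t\le m}$ for some $w\in\mathcal W$. It is nonempty and convex, and its coordinates are bounded below by some $-B$. If \eqref{finite} had no solution, separation of $\mathcal R$ from $(-\infty,\eps)^m$ would give a probability vector $\lambda^0$ with $\sum_t\lambda_t^0r_t\ge\eps$ on $\mathcal R$. The previous paragraph, applied to $\lambda_t=(1-\eta)\lambda_t^0+\eta/m$, would then give $(1-\eta)\eps-\eta B\le0$ for all $\eta\in(0,1)$. This is false for small $\eta$. \qed

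\subsection{Proof of Remark~\ref{r:stud}}

Both laws are symmetric and infinitely divisible, with no Gaussian part and with a L\'evy density $\ell$. For $0<\delta<1\le L\le\infty$ take
$$
k(t)=t\,\ell(t)\,\1(\delta<|t|\le L).
$$
Let $\xi'$ be the compound Poisson component of $\xi_1$ formed by the jumps with $\delta<|t|\le L$. The Mecke formula for Poisson processes gives $\Ex[\xi'h(\xi_1)]=\int k(t)\Ex h(\xi_1+t)\,dt$ for bounded $h$. This means that $u(\xi_1)=\Ex[\xi'\,|\,\xi_1]$. Hence
\begin{equation}\label{bias}
\Var\big(\xi_1-u(\xi_1)\big)\le\Var(\xi_1-\xi')=\int_{|t|\le\delta}t^2\ell(t)\,dt+\int_{|t|>L}t^2\ell(t)\,dt .
\end{equation}
Furthermore, with $\nu=k^2/\theta$,
\begin{equation}\label{score}
s(x)-\Ex s(\xi_1)=\int\nu(t)\Big(\frac{q(x-t)}{q(x)}-1\Big)dt .
\end{equation}
In both cases below, $\nu$ is even, $\nu(t)\le Ct^{-2}$ for $|t|\le1$, and $|q''(x')|\le Cq(x)$ for $|x'-x|\le1$. By Taylor's formula, the range $|t|\le1$ contributes at most $C$ in absolute value to \eqref{score}, uniformly in $\delta$. We may therefore let $\delta\to0$ at the end.

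\emph{Logistic noise.}
Here $q(x)=e^{-x}/(1+e^{-x})^2$ and $\varphi(\omega)=\prod_{m\ge1}(1+\omega^2/m^2)^{-1}$, so that $\ell(t)=|t|^{-1}(e^{|t|}-1)^{-1}$. Take $L=\infty$ and $\theta(t)=e^{-|t|}/(1+t^2)$. Since $q(x-t)\le e^{|t|}q(x)$, we can take $A=\pi$. For $|t|>1$ we have $\nu(t)\le Ct^2e^{-|t|}$, and
$$
\int t^2e^{|x|-|t|-|x-t|}\,dt\le C(1+|x|^3).
$$
Hence $\Var s(\xi_1)\le C$, and Theorem~\ref{T2} gives the claim.

\emph{Student noise.}
After scaling, $q(x)$ is proportional to $(1+x^2)^{-(d+1)/2}$. Grosswald's representation \cite{Gro76} gives, in terms of the Bessel functions $\mathrm J$ and $\mathrm Y$,
$$
\ell(t)=\frac1{|t|}\int_0^\infty e^{-|t|z}\kappa(z)\,dz,\qquad
\kappa(z)=\frac{2}{\pi^2z\,\big(\mathrm J_{d/2}(z)^2+\mathrm Y_{d/2}(z)^2\big)} .
$$
Their standard asymptotics at $0$ and $\infty$ give $\kappa(z)\le C\min(1,z^{d-1})$, and so $\ell(t)\le C\min(t^{-2},|t|^{-d-1})$.

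Take $\theta=q$. Then $q*q\le Aq$, because one of $|t|$ and $|x-t|$ is at least $|x|/2$. For $1<|t|\le L$ we have $\nu(t)\le Ct^2q(t)$. Moreover,
$$
\int_{|t|\le L}t^2q(t)q(x-t)\,dt\le C\min(1+x^2,L^2)\,q(x).
$$
The bound with $L^2$ follows from $q*q\le Aq$. For the other one, use $q(x-t)\le Cq(x)$ when $|t|\le|x|/2$, and $t^2q(t)\le C(1+x^2)q(x)$ otherwise. Thus $\Var s(\xi_1)\le C\,\Ex\min(1+\xi_1^4,L^4)$.

If $d>4$, take $L=\infty$. If $2<d<4$, Theorem~\ref{T2} and \eqref{bias} give
$$
\psi_n(M)\le C\Big(L^{2-d}+L^{2-d/2}\,\frac{\log M}{\sqrt n}\Big).
$$
When $\rho<1$, take $L=\rho^{-2/d}$. When $\rho=1$, use $\psi_n(M)\le\sigma^2$. \qed

\end{document}
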